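# The Scaled Conjugate Gradient Method Accelerates: Optimal Rates for Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato, Izumi, and Iiduka (2024) bounded the average of $\mathbb E\langle x_k-x,\nabla f(x_k)\rangle$ along the stochastic scaled conjugate gradient (SCG) method by $O(1/n)+C_1\alpha+C_2\beta+C_3\delta$. We first remove the terms $C_2\beta$ and $C_3\delta$ under their assumptions. We then show that the conjugate term produces acceleration. Suppose that $f$ is $L$-smooth with curvature at least $-\rho$, and that the gradient noise has variance at most $\sigma^2$. If the scaling and conjugate parameters alternate between $(1,0)$ and $(0,1/2)$, a weighted average of the same measure is

$$O\left(\frac{LR^2}{n^2}+\frac{\sqrt{L\rho}\,R^2}{n}+\frac{\sigma R}{\sqrt n}\right),$$

where $R$ is a distance parameter. The method uses no restart, inner loop, or line search, and it admits adaptive preconditioners. We prove a matching lower bound for all zero-respecting methods. We also obtain an accelerated rate of approach to stationary points, and show that constant parameters cannot guarantee acceleration.

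## 1 Introduction

Adaptive optimizers such as Adam (Kingma and Ba, 2015) and AMSGrad (Reddi et al., 2018) combine momentum with a diagonal preconditioner. The SCG method of Sato et al. (2024) supplies such an optimizer with a scaled conjugate direction in place of the stochastic gradient. Their analysis of nonconvex problems uses the measure

$$V_k(x):=\mathbb E\langle x_k-x,\nabla f(x_k)\rangle .$$

Table 1 compares bounds on averages of $V_k(x)$ over $n$ iterations. The assumptions are stated in Section 2.

**Table 1.** Bounds for nonconvex $f$. Absolute constants are omitted in the last three rows.

| Method | Setting | Bound |
|---|---|---|
| SCG, constant parameters (Sato et al., 2024) | (A1)–(A6) | $O(1/n)+C_1\alpha+C_2\beta+C_3\delta$ |
| SCG, geometrically vanishing $\beta_n,\delta_n$ (Sato et al., 2024) | (A1)–(A6) | $O(1/\sqrt n)$ |
| SCG, constant $\beta,\delta$ (Theorem 1) | (A1)–(A6) | $O(1/n)+C\alpha$, or $O(1/\sqrt n)$ |
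| SGD (standard regret and descent estimates) | smooth | $LR^2/n+\sigma R/\sqrt n$ |
| **Alternating SCG (Theorem 2)** | smooth | $LR^2/n^2+\sqrt{L\rho}R^2/n+\sigma R/\sqrt n$ |
| **Lower bound (Theorem 5)** | smooth, $\sigma\le LR\sqrt n$ | $LR^2/n^2+\sqrt{L\rho}R^2/n+\sigma R/\sqrt n$ |

### 1.1 Motivation

Write $g_n:=\mathsf G(x_n,\xi_n)$ for the stochastic gradient.

**Algorithm 1** (SCG method; Sato et al., 2024). Choose $\alpha_n>0$, $\beta_n\in[0,1)$, $\gamma_n\ge0$, $\delta_n\in[0,1/2]$, $\zeta\in[0,1)$, and $x_0,G_{-1},m_{-1}\in\mathbb R^d$. For $n=0,1,\dots$:

1. $G_n:=(1+\gamma_n)g_n-\delta_nG_{n-1}$.
2. $m_n:=\beta_nm_{n-1}+(1-\beta_n)G_n$.
3. Choose a positive diagonal matrix $H_n=\operatorname{diag}(h_{n,i})$.
4. $x_{n+1}:=x_n-\alpha_n(1-\zeta^{n+1})^{-1}H_n^{-1}m_n$.

Step 1 was introduced to make the optimizer faster. However, the existing bounds are smallest when $\beta_n=\delta_n=0$, that is, when momentum and conjugacy are switched off. This raises three questions. Are the errors $C_2\beta$ and $C_3\delta$ real? Can step 1 improve the order of convergence? What is the best possible rate for $V_k$?

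The answers depend on the negative curvature $\rho$. Every $L$-smooth function admits $\rho=L$, and convex functions admit $\rho=0$. The intermediate regime $\rho\ll L$ is relevant to wide neural networks (Richards and Rabbat, 2021).

### 1.2 Contribution

Theorem 1 shows that the two error terms can be removed without further assumptions on $f$.

Our main result, Theorem 2, concerns the rule

$$(\gamma_n,\delta_n)=\begin{cases}(1,0),&n\text{ even},\\(0,1/2),&n\text{ odd},\end{cases}\tag{1}$$

which lies in the original parameter range. With a warm-up of the learning rate and the momentum, the noiseless term $LR^2/n$ improves to $LR^2/n^2+\sqrt{L\rho}R^2/n$. Bounded gradients are not required. For a fixed preconditioner, neither are bounded iterates. The noise term keeps the order $1/\sqrt n$, and Theorem 5 shows that all three terms are necessary.

Theorem 4 proves acceleration, with constant learning rate and momentum, for the standard Moreau-envelope measure of stationarity. Proposition 6 shows that with all parameters constant, Algorithm 1 either has a periodic orbit or is no faster than $1/n$, even on convex problems.

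### 1.3 Related work

Alacaoglu et al. (2020) showed that AMSGrad has $O(\sqrt n)$ regret with constant momentum. Theorem 1 extends their observation to the conjugate direction.

For convex problems, Lan (2012) obtained the optimal rate $LR^2/n^2+\sigma R/\sqrt n$ with a Nesterov-type method. Ghadimi and Lan (2016) analyzed such methods on nonconvex problems, without a factor $\sqrt{L\rho}$. That factor has been obtained for gradient norms by solving sequences of regularized subproblems (Carmon et al., 2018; Lan et al., 2023). Hermant et al. (2026) obtain restart-free acceleration in a different setting, with Lipschitz Hessians and randomized parameters.

For weakly convex problems, Davis and Drusvyatskiy (2019) and Mai and Johansson (2020) proved unaccelerated Moreau-envelope rates for SGD and the heavy-ball method, respectively. To our knowledge, the optimal nonconvex rate for $V_k$ is new, as is attaining the rate of Theorem 4 in a single loop with prescribed parameters.

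Our proofs use several existing ideas.

- The auxiliary point $z_k$ comes from heavy-ball analysis (Ghadimi et al., 2015).
- Paying for squared gradient differences with a smoothness term is familiar from optimistic acceleration (Wang and Abernethy, 2018). The role of gradient differences in Nesterov's method is explained by Shi et al. (2022).
- Combining the Moreau envelope with a kinetic energy follows Mai and Johansson (2020).
- The hard function in Theorem 5 is a variant of those of Carmon et al. (2021) and Hinder et al. (2020). Its noisy companion uses the rare-information device of Arjevani et al. (2023).
- Proposition 6 extends the roots-of-unity cycles of Goujaud et al. (2023) from $\delta=0$ to $\delta\le1/2$.

Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Mathematical Preliminaries

### 2.1 Notation and definitions

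For $H\succeq0$, let $\langle x,y\rangle_H:=\langle x,Hy\rangle$ and $\|x\|_H^2:=\langle x,x\rangle_H$. The samples $\xi_n$ are independent, and $\mathcal F_n:=\sigma(\xi_0,\dots,\xi_{n-1})$. Parameters and initial vectors are deterministic. The matrix $H_n$ is $\mathcal F_{n+1}$-measurable, so it may depend on $g_n$.

As in Sato et al. (2024), the $h_{n,i}$ have a positive deterministic lower bound. Multiplying all $\alpha_n$ and $H_n$ by one constant does not change the iterates. We therefore use the normalization $H_n\succeq I$ in place of their normalization $\alpha_n<1$.

### 2.2 Assumptions

The assumptions of Sato et al. (2024) are as follows, except that we do not need $f$ to be a finite sum.

- **(A1)** $f:\mathbb R^d\to\mathbb R$ is continuously differentiable.
- **(A2)** $\mathbb E\,\mathsf G(x,\xi_n)=\nabla f(x)$ for all $x,n$.
- **(A3)** $\mathbb E\|\mathsf G(x,\xi_n)\|^2\le M^2$ for all $x,n$.
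- **(A4)** $H_{n+1}\succeq H_n$ for all $n$.
- **(A5)** $\mathbb E h_{n,i}\le B_i$ for all $n,i$.
- **(A6)** For each $x$, there is a constant $D$ with $(x_{n,i}-x_i)^2\le D$ for all $n,i$.

For acceleration, we keep (A2) and (A4) and replace the others with the following.

- **(B1)** $\nabla f$ is $L$-Lipschitz and $f+\frac\rho2\|\cdot\|^2$ is convex, where $L>0$ and $0\le\rho\le L$.
- **(B2)** $\mathbb E\|\mathsf G(x,\xi_n)-\nabla f(x)\|^2\le\sigma^2$ for all $x,n$.
- **(B3)** $H_0$ is deterministic, and $H_k=H_{k-1}$ for even $k\ge2$.

The preconditioners of SCGAdam and SCGAMSGrad satisfy (B3) if they start from a fixed matrix and are refreshed only at odd iterations.

### 2.3 Performance measures

Besides $V_k(x)$, we use the Moreau envelope. Under (B1) with $\rho>0$, let

$$\hat f(x):=\min_y\{f(y)+\rho\|y-x\|^2\},$$

and let $\operatorname{prox}(x)$ be the unique minimizer. Then

$$\nabla\hat f(x)=2\rho(x-\operatorname{prox}(x))=\nabla f(\operatorname{prox}(x))\tag{2}$$

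(see Davis and Drusvyatskiy, 2019). Thus, if $\|\nabla\hat f(x)\|\le\varepsilon$, then $x$ is within $\varepsilon/(2\rho)$ of a point at which $\|\nabla f\|\le\varepsilon$.

Distances are measured by

$$R_n(x)^2:=\|x_0-x\|_{H_0}^2+\mathbb E\sum_{k=1}^{n-1}\|x_k-x\|_{H_k-H_{k-1}}^2 .$$

Under (A4)–(A6), this is at most $D\sum_iB_i$, the constant that appears in Sato et al. (2024). If $H_k=I$ for all $k$, then $R_n(x)=\|x_0-x\|$.

## 3 Convergence Analyses of Algorithm 1

### 3.1 Outline of the results

Under (1), the directions for even $k$ are

$$G_k=2g_k,\qquad G_{k+1}=g_{k+1}-g_k .$$

Their sum is $g_k+g_{k+1}$, as for ordinary momentum. However, the error terms $\|g_k\|^2+\|g_{k+1}\|^2$ of the usual analysis become $\|g_{k+1}-g_k\|^2$. When the momentum is large, smoothness absorbs the noiseless part of this term. This permits learning rates of order $1/\sqrt{L\rho}$ instead of $1/L$.

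To define the method, take a positive sequence $(\eta_k)$ with $\eta_{2j}=\eta_{2j+1}$. Set $\tau_k:=32L\eta_k$, $\alpha_{-1}:=\eta_0$, and

$$\alpha_k:=\frac{\tau_k\alpha_{k-1}+\eta_k}{1+\tau_{k+1}},\qquad
\beta_k:=\frac{\tau_k\alpha_{k-1}}{\tau_k\alpha_{k-1}+\eta_k}.\tag{3}$$

**Alternating SCG** is Algorithm 1 with (1), (3), $m_{-1}=0$, and $\zeta=0$. Any other $\zeta$ gives the same iterates if $\alpha_k$ is multiplied by $1-\zeta^{k+1}$ in step 4. If $\eta_k\equiv\alpha$, then (3) gives the constants $\alpha_k=\alpha$ and $\beta_k=32L\alpha/(1+32L\alpha)$.

### 3.2 Detailed results

We begin with the original assumptions.

**Theorem 1.** Assume (A1)–(A6). Let $(\alpha_n)$ be nonincreasing, and let $(\beta_n),(\gamma_n),(\delta_n)$ be monotone, possibly constant, with $\sup\beta_n<1$ and $\sup\gamma_n<\infty$. Then, for all $x$ and $n\ge1$,

$$\left|\frac1n\sum_{k=1}^nV_k(x)\right|\le C\left(\frac1{n\alpha_n}+\frac1n\sum_{k=1}^n\alpha_k\right).$$

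The constant $C$ is independent of $n$ and depends on $(\alpha_k)$ only through an upper bound for $\alpha_0$.

The following is our main theorem. We use the convention $1/0=\infty$.

**Theorem 2.** Assume (A2), (A4), and (B1)–(B3). Run alternating SCG with

$$\eta_k=\min\left\{\eta,\frac{\lfloor k/2\rfloor+1}{384L}\right\},\qquad \eta\in(0,\infty),\quad \eta\le\frac1{60\sqrt{L\rho}}.$$

Let $x^\star$ be a deterministic point with $f(x^\star)\le f(x_k)$ almost surely for all $k$. Let $n\ge2$ be even, and let $R>0$ satisfy $R\ge R_n(x^\star)$. Then every $x$ with $R_n(x)\le R$ satisfies

$$\frac{\sum_{k<n}\eta_kV_k(x)}{\sum_{k<n}\eta_k}\le\frac{2304LR^2}{n^2}+\frac{3R^2}{\eta n}+6\eta\sigma^2 .$$

In particular, for $\eta=\min\{1/(60\sqrt{L\rho}),\,R/(\sigma\sqrt n),\,n/L\}$, the right-hand side is at most an absolute constant times

$$\frac{LR^2}{n^2}+\frac{\sqrt{L\rho}\,R^2}{n}+\frac{\sigma R}{\sqrt n}.\tag{4}$$

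One may take $x^\star$ to be a global minimizer. Under (A6), a minimizer over a compact set containing the iterates also works. The weights are uniform after the warm-up. Some weighting is needed, since a single early term contributes order $1/n$ to a uniform average.

For convex functions, the proof also controls the last iterate.

**Proposition 3.** In Theorem 2, let $\rho=0$. Run the method with $L':=\max\{L,\sigma n^{3/2}/R\}$ in place of $L$ and with $\eta=n/L'$. If $R_n(x^\star)\le R$, then

$$\mathbb Ef(x_{n-1})-f(x^\star)=O\left(\frac{LR^2}{n^2}+\frac{\sigma R}{\sqrt n}\right).$$

The next theorem uses a constant learning rate and bounds a pointwise measure of stationarity.

**Theorem 4.** Assume (A2), (B1) with $\rho>0$, and (B2). Let $H_k=I$, and let $\Delta>0$ satisfy $f(x_0)-\inf f\le\Delta$. Run alternating SCG with $\eta_k\equiv\alpha\le1/(60\sqrt{L\rho})$. Then, for even $n\ge2$,

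$$\frac1n\sum_{k<n}\mathbb E\|\nabla\hat f(x_k)\|^2\le\frac{5\Delta}{\alpha n}+16\rho\alpha\sigma^2 .$$

For $\alpha=\min\{1/(60\sqrt{L\rho}),\sqrt{\Delta/(\rho\sigma^2n)}\}$, this is $O\big(\sqrt{L\rho}\,\Delta/n+\sigma\sqrt{\rho\Delta/n}\big)$.

We now turn to lower bounds. A method is *zero-respecting* if $x_0=0$ and the support of $x_k$ lies in the union of the supports of $g_0,\dots,g_{k-1}$. This includes Algorithm 1 started from zero vectors, with any parameters and any diagonal preconditioners. It also includes Adam and Nesterov's method.

**Theorem 5.** Let $L,R>0$, $\rho\in[0,L]$, $\sigma\ge0$, and $n\ge1$. There is a problem satisfying (A2), (B1), and (B2), with a global minimizer $x^\star$ of norm $R$, on which every zero-respecting method satisfies

$$\min_{k<n}V_k(x^\star)\ge\max\left\{\frac{LR^2}{5n^2},\ \frac{3\sqrt{L\rho}\,R^2}{80n},\ \frac12\min\left\{LR^2,\frac{\sigma R}{\sqrt{2n}}\right\}\right\}.$$

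Hence (4) is optimal in this class, for every choice of averaging weights, whenever $\sigma\le LR\sqrt n$.

**Proposition 6.** Consider Algorithm 1 with exact gradients, $H_k=I$, $\zeta=0$, and constant $\alpha,\beta,\gamma,\delta$. Let $\eta:=\alpha(1+\gamma)/(1+\delta)$.

1. If $\eta L\ge130$, there are a convex $L$-smooth function on $\mathbb R^2$, minimized at $0$, and initial vectors $x_0,G_{-1},m_{-1}$ such that $(x_k)$ is periodic and $V_k(0)$ is a positive constant.
2. If $\eta L<130$, then for all $n\ge1$ and $R>0$ there is a convex $L$-smooth function on $\mathbb R$, minimized at $0$, such that $x_0=R$ and $G_{-1}=m_{-1}=0$ give $V_k(0)\ge LR^2/(780n)$ for all $k\le n$.

## 4 Conclusion

Momentum and conjugacy cause no persistent error in the SCG method beyond a term proportional to the learning rate. With alternating scaling and conjugate parameters, the method attains the optimal rate among zero-respecting methods for the measure of Sato et al. (2024), over the whole range $0\le\rho\le L$.

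The accelerated results need a Lipschitz gradient and known bounds on $L$ and $\rho$, and the preconditioner may change only at every second iteration. We have not optimized the constants or tested the schedule numerically. Removing (B3) and adapting to an unknown $\rho$ are left open.

## Appendix A

### A.1 Lemmas

**Lemma 7.** Under (B1), for all $x,y$,

$$\langle\nabla f(y),y-x\rangle\ge f(y)-f(x)+\frac1{8L}\|\nabla f(y)-\nabla f(x)\|^2-\rho\|y-x\|^2 .$$

*Proof.* The function $F=f+\frac\rho2\|\cdot\|^2$ is convex and $2L$-smooth. By Nesterov (2018, Theorem 2.1.5),

$$\langle\nabla F(y),y-x\rangle-F(y)+F(x)\ge\frac1{4L}\|\nabla F(y)-\nabla F(x)\|^2 .$$

The left side equals $\langle\nabla f(y),y-x\rangle-f(y)+f(x)+\frac\rho2\|y-x\|^2$. On the right, use $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ and $\rho\le L$. ∎

For alternating SCG, put $x_{-1}:=x_0$, $H_{-1}:=H_0$, and $v_k:=x_k-x_{k-1}$. For even $k$, define

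$$z_k:=x_k+\tau_kv_k,\qquad S_k:=\|v_k\|^2+\|v_{k+1}\|^2,$$

$$\mathcal E_k(x):=\tfrac12\|z_k-x\|_{H_k}^2+\tfrac12(1+\tau_k)^2\|v_k\|_{H_k}^2 .$$

Since $x_k=z_k-\tau_kv_k$, $x_{k-1}=z_k-(1+\tau_k)v_k$, and $H_k\succeq I$, we have

$$\max\{\|x_k-x\|^2,\|x_{k-1}-x\|^2\}\le4\mathcal E_k(x).\tag{5}$$

**Lemma 8.** Under (A4) and (B3), for even $k$ and every $x$, the following holds on every sample path:

$$\begin{aligned}
&\mathcal E_{k+2}(x)+\eta_k\sum_{i=k}^{k+1}\langle g_i,x_i-x\rangle+2\eta_k\tau_k\sum_{i=k}^{k+1}\langle g_i,v_i\rangle+\frac{3\tau_k}8S_k\\
&\qquad\le\mathcal E_k(x)+\tfrac12\|x_{k+1}-x\|_{H_{k+1}-H_k}^2+\eta_k^2\|g_{k+1}-g_k\|^2 .
\end{aligned}$$

*Proof.* In this proof, write $\eta=\eta_k$, $\tau=\tau_k$, $H=H_{k-1}=H_k$, and $H'=H_{k+1}=H_{k+2}$. Also let

$$q:=g_{k+1}-g_k,\qquad Q:=\langle g_k,v_k\rangle+\langle g_{k+1},v_{k+1}\rangle .$$

By (3),

$$(1+\tau_{i+1})\alpha_im_i=\tau_i\alpha_{i-1}m_{i-1}+\eta_iG_i .$$

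Since $\alpha_im_i=-H_iv_{i+1}$, the cases $i=k$ and $i=k+1$ give

$$(1+\tau)v_{k+1}=\tau v_k-2\eta H^{-1}g_k,\tag{6}$$

$$p:=(1+\tau_{k+2})H'v_{k+2}=\tau Hv_{k+1}-\eta q.\tag{7}$$

We have $z_{k+2}=x_{k+1}+H'^{-1}p$. Let $\tilde z:=x_{k+1}+H^{-1}p$. Because $H'^{-1}\preceq H^{-1}$,

$$\begin{aligned}
\mathcal E_{k+2}(x)&=\tfrac12\|x_{k+1}-x\|_{H'}^2+\langle x_{k+1}-x,p\rangle+\|p\|_{H'^{-1}}^2\\
&\le\tfrac12\|x_{k+1}-x\|_{H'-H}^2+\tfrac12\|\tilde z-x\|_H^2+\tfrac12\|p\|_{H^{-1}}^2 .
\end{aligned}\tag{8}$$

We compute the last two terms. Equations (6) and (7) imply

$$\tilde z=z_k-\eta H^{-1}(g_k+g_{k+1}),\qquad z_k=x_{k+1}+\tau v_{k+1}+2\eta H^{-1}g_k .$$

Expand $\|\tilde z-x\|_H^2$. Use $z_k=x_k+\tau v_k$ in the inner product with $g_k$, and the second formula above in the inner product with $g_{k+1}$. Since

$$\|g_k+g_{k+1}\|_{H^{-1}}^2-4\langle g_k,g_{k+1}\rangle_{H^{-1}}=\|q\|_{H^{-1}}^2,$$

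we obtain

$$\tfrac12\|\tilde z-x\|_H^2=\tfrac12\|z_k-x\|_H^2-\eta\sum_{i=k}^{k+1}\langle g_i,x_i-x\rangle-\eta\tau Q+\tfrac{\eta^2}2\|q\|_{H^{-1}}^2 .\tag{9}$$

Next, $\langle q,v_{k+1}\rangle=Q-\langle g_k,v_k+v_{k+1}\rangle$, and (6) gives

$$2\eta\langle g_k,v_k+v_{k+1}\rangle=\tau\|v_k\|_H^2-\langle v_k,v_{k+1}\rangle_H-(1+\tau)\|v_{k+1}\|_H^2 .$$

Squaring (7) therefore yields

$$\tfrac12\|p\|_{H^{-1}}^2=\tfrac{\tau^2}2\|v_k\|_H^2-\tfrac\tau2\big(\langle v_k,v_{k+1}\rangle_H+\|v_{k+1}\|_H^2\big)-\eta\tau Q+\tfrac{\eta^2}2\|q\|_{H^{-1}}^2 .$$

Now use $\tau^2\le(1+\tau)^2-2\tau$, the inequality $2a^2-ab+b^2\ge\frac34(a^2+b^2)$, and $H\succeq I$:

$$\tfrac12\|p\|_{H^{-1}}^2\le\tfrac12(1+\tau)^2\|v_k\|_H^2-\tfrac{3\tau}8S_k-\eta\tau Q+\tfrac{\eta^2}2\|q\|_{H^{-1}}^2 .\tag{10}$$

Insert (9) and (10) into (8), and use $H^{-1}\preceq I$. ∎

**Lemma 9.** Assume (A2), (A4), and (B1)–(B3). Let $k$ be even, $\eta_k\rho\le1/8$, and $A_k:=64L\eta_k^2$. For every square-integrable $\mathcal F_k$-measurable $x$,

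$$\begin{aligned}
&\mathbb E\Big[\mathcal E_{k+2}(x)+\eta_k\sum_{i=k}^{k+1}\langle\nabla f(x_i),x_i-x\rangle+A_k\big(f(x_{k+1})-f(x_{k-1})\big)+\frac{\tau_k}8S_k\Big]\\
&\qquad\le\mathbb E\Big[\mathcal E_k(x)+\tfrac12\|x_{k+1}-x\|_{H_{k+1}-H_k}^2\Big]+4\eta_k^2\sigma^2 .
\end{aligned}$$

*Proof.* By induction, (B1), (B2), and $H_i\succeq I$ show that all $x_i$ and $g_i$ are square integrable. Take expectations in Lemma 8. For $i\in\{k,k+1\}$, the vectors $x_i-x$ and $v_i$ are $\mathcal F_i$-measurable. Hence $g_i$ may be replaced by $\nabla f(x_i)$ in both sums.

Let $T:=\|\nabla f(x_{k+1})-\nabla f(x_k)\|^2$. Lemma 7 gives

$$\sum_{i=k}^{k+1}\langle\nabla f(x_i),v_i\rangle\ge f(x_{k+1})-f(x_{k-1})+\frac T{8L}-\rho S_k .$$

The two gradient errors are orthogonal in mean square, so

$$\mathbb E\|g_{k+1}-g_k\|^2\le2\mathbb ET+4\sigma^2 .$$

The claim follows because $2\eta_k\tau_k=A_k$, $A_k/(8L)\ge2\eta_k^2$, and $A_k\rho\le\tau_k/4$. ∎

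The condition $\eta_k\le1/(60\sqrt{L\rho})$ implies $\eta_k\rho\le1/60$. Thus Lemma 9 applies in Theorems 2 and 4.

### A.2 Proof of Theorem 1

Minkowski's inequality, (A3), and $\delta_k\le1/2$ show that $\mathbb E\|G_k\|^2$ is bounded. Step 2 is a convex combination, so $\mathbb E\|m_k\|^2$ is bounded too. Hence $\mathbb E\|x_{k+1}-x_k\|^2\le C\alpha_k^2$.

Inverting steps 1 and 2 gives

$$g_k=\frac{G_k+\delta_kG_{k-1}}{1+\gamma_k},\qquad G_k=\frac{m_k-\beta_km_{k-1}}{1-\beta_k}.$$

Thus $g_k=\sum_{l=0}^2c_{k,l}m_{k-l}$ for $k\ge2$. Each sequence $(c_{k,l})_k$ is a finite sum of products of bounded monotone sequences, so it is bounded and has finite total variation. By (A2) and the Cauchy–Schwarz inequality,

$$V_k(x)=\mathbb E\langle x_k-x,g_k\rangle=\sum_{l=0}^2c_{k,l}\,\mathbb E\langle x_{k-l}-x,m_{k-l}\rangle+O(\alpha_{k-2}).$$

With $a_j:=\alpha_j/(1-\zeta^{j+1})$, step 4 gives

$$\langle x_j-x,m_j\rangle=\frac{\|x_j-x\|_{H_j}^2-\|x_{j+1}-x\|_{H_j}^2}{2a_j}+\frac{a_j}2\|m_j\|_{H_j^{-1}}^2 .$$

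The last term has expectation $O(\alpha_j)$.

Fix $l$ and a coordinate $i$. Since $h_{j,i}/\alpha_j$ is nondecreasing in $j$, the sequence $(c_{j+l,l}h_{j,i}/a_j)_{2-l\le j\le n-l}$ has supremum norm and total variation at most $Ch_{n,i}/\alpha_n$. Summation by parts and (A6) bound its contribution in absolute value by $CDh_{n,i}/\alpha_n$. By (A5),

$$\Big|\sum_{k=2}^nV_k(x)\Big|\le\frac{CD\sum_iB_i}{\alpha_n}+C\sum_{k=0}^n\alpha_k .$$

Finally, $|V_1(x)|$ and $\alpha_0$ are at most $C/\alpha_n$. ∎

### A.3 Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* Put

$$\phi_i:=\mathbb Ef(x_i)-f(x^\star)\ge0,\qquad \Gamma:=\frac{R^2}2+2\sigma^2\sum_{i<n}\eta_i^2 .$$

Suppose $R_n(x)\le R$. By induction from Lemma 8, $\mathbb E\mathcal E_N(x)$ is finite for even $N\le n$. For even $N\in[2,n]$, sum Lemma 9 over even $k<N$ and sum the function values by parts:

$$\mathbb E\mathcal E_N(x)+\sum_{i<N}\eta_iV_i(x)+A_{N-2}\phi_{N-1}\le\Gamma+U_N,\tag{11}$$

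where

$$U_N:=A_0\phi_0+\sum_{\substack{0\le k\le N-4\\k\text{ even}}}(A_{k+2}-A_k)\phi_{k+1}.$$

We will show that $U_n\le2\Gamma$.

The schedule satisfies $\eta_{k+2}-\eta_k\le1/(384L)$ and $\eta_{k+2}\le2\eta_k$. Therefore $A_{k+2}-A_k\le\eta_k/2$, and also $A_0\le\eta_0/2$. Moreover, $\eta_k=\eta$ for

$$k\ge N_0:=2\max\{1,\lfloor384L\eta\rfloor\}.$$

Consequently,

$$U_N\le\frac12\sum_{i<\min\{N,N_0\}}\eta_i\phi_i .\tag{12}$$

The restriction on $\eta$ gives

$$\rho\sum_{i<N_0}\eta_i\le\max\left\{768L\rho\eta^2,\frac\rho{192L}\right\}\le\frac14 .\tag{13}$$

Let $N_1:=\min\{n,N_0\}$, and let $\bar E$ be the maximum of $\mathbb E\mathcal E_N(x^\star)$ over even $N\in[0,N_1]$. For $i<N_1$, (B1) and (5) imply

$$V_i(x^\star)\ge\phi_i-\frac\rho2\mathbb E\|x_i-x^\star\|^2\ge\phi_i-2\rho\bar E .$$

Use this in (11) with $x=x^\star$. By (12) and (13), for even $N\in[2,N_1]$,

$$\mathbb E\mathcal E_N(x^\star)+\frac12\sum_{i<N}\eta_i\phi_i+A_{N-2}\phi_{N-1}\le\Gamma+\frac{\bar E}2 .\tag{14}$$

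Since also $\mathcal E_0(x^\star)\le\Gamma$, it follows that $\bar E\le2\Gamma$. Taking $N=N_1$ in (14) and using (12) gives $U_n\le2\Gamma$.

Now (11), with $N=n$ and general $x$, yields

$$\sum_{i<n}\eta_iV_i(x)\le3\Gamma\le\frac32R^2+6\eta\sigma^2\sum_{i<n}\eta_i .$$

For $j<n/2$, we have $\eta_{2j}\ge\frac{2(j+1)}n\eta_{n-1}$. Hence

$$\sum_{i<n}\eta_i\ge\frac n2\eta_{n-1}=\frac n2\min\left\{\eta,\frac n{768L}\right\}.$$

Dividing proves the stated bound, and substituting the chosen $\eta$ gives (4). ∎

*Proof of Proposition 3.* Assumption (B1) holds with $L'$ in place of $L$. For this schedule, $N_1=n$, $A_{n-2}=n^2/(9216L')$, and $\sum_{i<n}\eta_i^2\le n^3/(768L')^2$. By (14),

$$\phi_{n-1}\le\frac{2\Gamma}{A_{n-2}}=O\left(\frac{L'R^2}{n^2}+\frac{\sigma^2n}{L'}\right).$$

Substitute the definition of $L'$. ∎

### A.4 Proof of Theorem 4

Let $u(x):=x-\operatorname{prox}(x)$ and $\tau:=32L\alpha$. By (B1),

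$$\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\ge-\rho\|y-y'\|^2 .\tag{15}$$

Applying (15) to $y=\operatorname{prox}(x)$ and $y'=\operatorname{prox}(x')$, and using (2), gives $\|u(x)-u(x')\|\le\|x-x'\|$.

Fix an even $k$ and choose $x:=\operatorname{prox}(z_k)$. This point is $\mathcal F_k$-measurable and square integrable. Write $u:=u(z_k)$ and $y_i:=x_i-z_k$, so that $x_i-x=u+y_i$. By (2) and (15),

$$\langle\nabla f(x_i),x_i-x\rangle\ge2\rho\langle u,u+y_i\rangle-\rho\|u+y_i\|^2=\rho\|u\|^2-\rho\|y_i\|^2 .$$

Since $\|u(x_i)\|^2\le2\|u\|^2+2\|y_i\|^2$, we obtain

$$\langle\nabla f(x_i),x_i-x\rangle\ge\frac{\|\nabla\hat f(x_i)\|^2}{8\rho}-2\rho\|y_i\|^2 .\tag{16}$$

Here $y_k=-\tau v_k$ and $y_{k+1}=v_{k+1}-\tau v_k$. We have $6\rho\alpha\tau\le192/3600<1/8$ and $4\rho\alpha\le\tau/8$. Thus

$$2\rho\alpha(\|y_k\|^2+\|y_{k+1}\|^2)\le6\rho\alpha\tau^2\|v_k\|^2+4\rho\alpha\|v_{k+1}\|^2\le\frac\tau8S_k .\tag{17}$$

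The definition of $\hat f$ gives

$$\tfrac12\|z_k-x\|^2-\tfrac12\|z_{k+2}-x\|^2\le\frac{\hat f(z_k)-\hat f(z_{k+2})}{2\rho}.\tag{18}$$

Define

$$\Phi_k:=\frac{\hat f(z_k)-\inf f}{2\rho}+64L\alpha^2\big(f(x_{k-1})-\inf f\big)+\tfrac12(1+\tau)^2\|v_k\|^2\ge0 .$$

Lemma 9 and (16)–(18) give

$$\frac\alpha{8\rho}\sum_{i=k}^{k+1}\mathbb E\|\nabla\hat f(x_i)\|^2\le\mathbb E\Phi_k-\mathbb E\Phi_{k+2}+4\alpha^2\sigma^2 .$$

Since $v_0=0$, $\hat f\le f$, and $64L\alpha^2\le1/(8\rho)$, we have $\Phi_0\le5\Delta/(8\rho)$. Summing over even $k<n$ completes the proof. ∎

### A.5 Proofs of Theorem 5 and Proposition 6

*Proof of Theorem 5.* We give one problem for the first two terms and another for the third, and use whichever gives the larger bound.

Let $r:=\rho/L$ and $\psi(t):=-\max\{0,\min\{t,1-t\}\}$. For $y\in\mathbb R^n$, with the convention $y_0:=1$, define

$$F(y):=\frac12\sum_{i=1}^n(y_i-y_{i-1})^2+r\sum_{i=1}^n\int_1^{y_i}\psi(t)\,dt .$$

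The function $\psi$ is nonpositive and $1$-Lipschitz. Hence $F$ is $5$-smooth, $F+\frac r2\|\cdot\|^2$ is convex, and $F\ge0=F(\mathbf 1)$. Moreover,

$$\langle\nabla F(y),y-\mathbf 1\rangle=\sum_{i=1}^n(y_i-y_{i-1})^2+r\sum_{i=1}^n\psi(y_i)(y_i-1),\tag{19}$$

and every summand is nonnegative.

Suppose $y_n=0$. By the Cauchy–Schwarz inequality, (19) is at least $1/n$. Next, let $b$ be the first index with $y_b<1/4$, let $a$ be the last index before $b$ with $y_a>3/4$, and put $\ell:=b-a$. For $a<i<b$ we have $y_i\in[1/4,3/4]$, so $\psi(y_i)(y_i-1)\ge1/16$. Thus (19) is also at least

$$\frac1{4\ell}+\frac{r(\ell-1)}{16}\ge\frac{\sqrt r}4-\frac r{16}\ge\frac{3\sqrt r}{16}.$$

Take exact gradients of

$$f(x):=\frac{LR^2}{5n}F\left(\frac{\sqrt n\,x}R\right).$$

This function satisfies (B1) and is minimized at $x^\star=R\mathbf 1/\sqrt n$. Since $\psi(0)=0$, a point supported on the first $k$ coordinates has gradient supported on the first $k+1$. For a zero-respecting method, the last coordinate of $x_k$ therefore vanishes for all $k<n$. Multiplying the two bounds on (19) by $LR^2/(5n)$ gives the first two terms.

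For the third term, let $\lambda:=\min\{L,\sigma/(R\sqrt{2n})\}$ and $f(x):=\frac\lambda2(x-R)^2$ on $\mathbb R$. Let

$$\mathsf G(x,\xi):=\lambda x-2n\lambda R\xi,\qquad \xi\sim\operatorname{Bernoulli}(1/(2n)).$$

This oracle is unbiased, with variance at most $2n\lambda^2R^2\le\sigma^2$. With probability at least $1/2$, the first $n$ samples vanish, and then $x_k=0$ for all $k<n$. Hence $V_k(R)=\lambda\mathbb E(x_k-R)^2\ge\lambda R^2/2$. ∎

*Proof of Proposition 6.* **Part 1.** Identify $\mathbb R^2$ with $\mathbb C$, and put

$$b:=\frac{1+\beta}{1-\beta},\qquad c:=\frac{1-\delta}{1+\delta}\in[1/3,1].$$

For an integer $K\ge2$, let $\omega:=e^{2\pi\mathrm i/K}$ and define $\lambda$ by

$$\nu:=\frac1\lambda=\frac{\eta(1-\beta)(1+\delta)}{(1-\omega)(1-\beta/\omega)(1+\delta/\omega)} .$$

If $\nabla f(\omega^k)=\lambda\omega^k$ for all $k$, then Algorithm 1 has the periodic solution

$$x_k=\omega^k,\qquad G_k=\frac{1+\gamma}{1+\delta/\omega}\lambda\omega^k,\qquad m_k=\frac{1-\beta}{1-\beta/\omega}G_k,$$

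on which $V_k(0)=\operatorname{Re}\lambda$. It remains to choose $K$ and $f$.

If $3bc<2$, take $K=2$. Then $\lambda=2bc/\eta\in(0,L]$, and $f=\frac\lambda2\|\cdot\|^2$ works.

Otherwise, the numbers $\tan^2(\pi/K)$, $K\ge3$, decrease from $3$ to $0$ with successive ratios at most $3$. We can therefore choose $K\ge3$ such that $t:=\tan(\pi/K)$ satisfies $s:=bct^2\in[2,6]$. Substituting $\omega=(1+\mathrm it)/(1-\mathrm it)$ gives

$$\nu=\frac{\eta(1+t^2)}{2t}\cdot\frac{(1+ct^2+\mathrm i(1-c)t)(bt+\mathrm i)}{(1+c^2t^2)(1+b^2t^2)} .$$

Since $t^2(1+b^2t^2)=t^2+s^2/c^2\le(1+t^2)s^2/c^2$, it follows that

$$\operatorname{Re}\nu-\frac{|\operatorname{Im}\nu|}t=\frac{\eta(1+t^2)^2(s-1)}{2t^2(1+c^2t^2)(1+b^2t^2)}\ge\frac{\eta c^2(s-1)}{2s^2}\ge\frac{5\eta}{648}\ge\frac1L .\tag{20}$$

We use the interpolation theorem of Taylor et al. (2017). It states that finitely many triples $(x_j,g_j,f_j)$ are the points, gradients, and values of a convex $L$-smooth function if and only if

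$$f_l\ge f_j+\langle g_j,x_l-x_j\rangle+\frac1{2L}\|g_l-g_j\|^2\quad\text{for all }j,l .$$

For the triples $(\omega^j,\lambda\omega^j,0)$, these conditions reduce to

$$\operatorname{Re}\nu+\cot(\pi l/K)\operatorname{Im}\nu\ge1/L\qquad(1\le l<K).$$

They follow from (20), because $|\cot(\pi l/K)|\le1/t$. Averaging the resulting function over the $K$ rotations preserves the interpolation data and makes $0$ a minimizer. Finally, (20) gives $\operatorname{Re}\lambda>0$.

**Part 2.** Let $g:=LR/(390n)$, and let $f$ be the convex $L$-smooth function with $f'(x)=\max\{-g,\min\{Lx,g\}\}$. Then $f'=g$ on $[R/2,\infty)$. While the iterates remain there, induction gives $0\le G_k,m_k\le(1+\gamma)g$. Each step then has length at most

$$\alpha(1+\gamma)g\le\frac32\eta g\le\frac R{2n}.$$

Thus $x_k\ge R/2$ for $k\le n$, and $V_k(0)\ge gR/2=LR^2/(780n)$. ∎
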